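# Bandit Learning in Matching Markets with Inflated Rewards: Optimal Regret at the Price of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning in decentralized matching markets whose arms can pass for better than they are. An adversary sees each match and may then raise its reward, within an unknown budget $C$ per player. A single learner is known to withstand such inflation. We show that a market can too, but in general only by never settling on a stable matching. For $N$ players, $K$ arms and preference gap $\Delta$, we give a deterministic algorithm with player-optimal stable regret $O(K\log T/\Delta^2+KC/\Delta)$, and we prove a matching lower bound for $K=O(N)$. The algorithm audits the current matching along vacancy chains and pays for the audits with Pareto-improving trades. We also determine when such robustness is compatible with stability in an uncorrupted market: exactly when its player-optimal stable matching is Pareto efficient. In every other market, every robust algorithm is unstable in a constant fraction of the rounds, even if nobody attacks.

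## 1 Introduction

In a two-sided matching market, players compete for arms, and an outcome is stable if no player and arm would both rather be with each other (Gale & Shapley, 1962). When players learn their preferences from rewards, the usual benchmark is the stable matching they like best (Liu et al., 2020). The Explore-Then-Gale-Shapley (ETGS) algorithm has regret $O(K\log T/\Delta^2)$ against it (Kong & Li, 2023).

Anonymous (2026) introduced corrupted rewards into this problem. They obtain regret $O(K\log T/\Delta^2+KC/\Delta)$ when the corruption level $C$ is known, and a bound with a term $KC\log^{1.5}T/\Delta^2$ when it is not. Their two motivating examples are servers that overperform during tests and fraudulent clicks. Both push rewards *up*. Moreover, the server knows when it is being tested, so randomized testing cannot catch it out.

These examples suggest an adversary that acts after the match but can only inflate. For one player, the restriction is decisive. Logarithmic regret cannot survive an unknown budget if such an adversary may also lower rewards (Wang et al., 2024), whereas plain UCB survives inflation (Feng et al., 2020). We ask: **can a matching market also withstand an unknown amount of inflation?**

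The difficulty is that an arm can flatter a player whom it then rejects. The false preference changes the matching of other players, and it costs nothing to maintain because the flattered player no longer samples the arm. Exposing it requires recurring tests, which seems to imply linear regret. Our main observation is that a player who can be hurt in this way always has a Pareto-improving trade available. The gain from that trade pays for the tests.

Our contributions are the following.

- We give an algorithm with regret $O(K\log T/\Delta^2+KC/\Delta)$ under unknown inflation, in every market. It also tolerates downward corruption of known size. Thus the known-$C$ rate of Anonymous (2026) holds against a stronger adversary and requires knowing only the downward part of the budget.
- We prove a lower bound $\Omega(N\log T/\Delta^2+NC/\Delta)$, valid even for known $C$.
- We show that a robust algorithm can settle on a stable matching in an uncorrupted market if and only if the player-optimal stable matching is Pareto efficient.
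- We quantify the conflict. In markets of fixed size, allowing an $\varepsilon$ fraction of unstable rounds gives regret $O(1/(\varepsilon\Delta))$ per unit of inflation. This is optimal already for three players.

Further related work is discussed in Appendix A.

## 2 Preliminaries

**Two-sided matching markets.** There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $2\le N\le K\le T$. Player $p_i$ has an unknown value $\mu_{i,j}\in(0,1]$ for $a_j$, and these values are distinct across arms. Each arm has a fixed strict ranking of the players. Everyone prefers being matched to being unmatched. We write $m_i$ for the index of the arm of $p_i$ in a matching $m$.

For a preference matrix $\nu$, let $m^*(\nu)$ be the stable matching that all players weakly prefer to every stable matching (Gale & Shapley, 1962). Put $m^*=m^*(\mu)$. A stable matching gives each player one of its top $N$ arms, since all arms it likes better must be held by others. A matching is *Pareto efficient* if no other matching makes every player at least as well off.

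**Bandit learning in matching markets.** In each round $t\le T$, each player proposes to an arm or abstains, and each arm accepts its favorite proposer. As in ETGS, the resulting matching $\bar A(t)$ is public and rewards are private. A matched pair $(i,j)$ then draws an independent reward $r_i(t)\in[0,1]$ from a fixed distribution with mean $\mu_{i,j}$. An unmatched player receives and observes $0$.

**Matching markets with inflated feedback.** The adversary sees the whole history, including $\bar A(t)$ and the current rewards. It shows each matched player a value $X_i(t)\in[0,1]$ in place of $r_i(t)$. For every $i$, almost surely,

$$\sum_t\big(X_i(t)-r_i(t)\big)^+\le C,\qquad \sum_t\big(r_i(t)-X_i(t)\big)^+\le D .$$

The players know $D$ but not $C$. *Pure inflation* is the case $D=0$. For rewards in $[0,1]$, an adversary of level $C$ in the sense of Anonymous (2026) satisfies these constraints with $D=C$.

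The *player-optimal stable regret* and the *instability* are

$$Reg_i(T)=T\mu_{i,m_i^*}-\mathbb E\sum_t r_i(t),\qquad U(T)=\mathbb E\,\big|\{t:\bar A(t)\text{ is not stable under }\mu\}\big|.$$

As usual, a round spent on an arm better than $m_i^*$ contributes negative regret. Using $X_i(t)$ in place of $r_i(t)$ changes the regret by at most $\max\{C,D\}$.

**Definition 2.1.** The *gap* of a matrix is the smallest difference between two of the $\min\{N+1,K\}$ largest entries of a row. We write $\Delta$ for the gap of $\mu$. It is unknown to the players.

## 3 Algorithm

We first explain why inflation is harmful in a market. We then construct the audits and the trades, and combine them with ETGS.

**Vulnerability of stable learners.** Let $N=K=3$ and $\Delta\le1/8$. Arm $a_1$ ranks $p_1\succ p_3\succ p_2$, arm $a_2$ ranks $p_2\succ p_1\succ p_3$, and

$$\mu=\begin{pmatrix}1/2&3/4&1/4\\ 3/4&1/2&1/4\\ 1/2-\Delta&1/4&1/2\end{pmatrix}.\tag{1}$$

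In $m^*$ every player gets its first choice. Suppose $a_1$ inflates the rewards of $p_3$ to mean $1/2+\Delta$. Gale-Shapley then matches each $p_i$ with $a_i$. Arm $a_1$ obtains its favorite player, while $p_1$ and $p_2$ each lose $1/4$ per round. The attack costs nothing further, because $p_3$ no longer meets $a_1$. Liu et al. (2020) use essentially this market to show that UCB can miss $m^*$.

The example also suggests the remedy. Whether or not $p_3$ has been deceived, $p_1$ and $p_2$ gain by swapping arms now and then. With that gain, $p_1$ can afford to sit out occasionally and let $p_3$ try $a_1$ again.

### 3.1 Vacancy Chains and Trading Cycles

Fix a matrix $\nu$ with positive gap, and let $m=m^*(\nu)$. Ties below a player's top $N$ arms do not affect $m$. Say that $p_i$ *envies* $a_j$ if $\nu_{i,j}>\nu_{i,m_i}$. By stability, an envied arm is matched and prefers its partner to everyone who envies it. Its *heir* is its favorite among the players who envy it.

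**Audits.** Start from $i_0=i$. Put $j_l=m_{i_l}$, let $i_{l+1}$ be the heir of $j_l$, and stop at the first arm $j_k$ that nobody envies. The *vacancy chain* of $p_i$ is

$$\chi_i=\big((i_0,j_0),\dots,(i_k,j_k)\big).$$

In the *audit* $\alpha_i$, player $p_i$ abstains, player $i_l$ takes arm $j_{l-1}$ for $1\le l\le k$, and everyone else follows $m$. We write $\chi_i^*$ for the chain computed from $\mu$.

**Trades.** A *trading cycle* is a cycle of distinct players, each of whom envies the arm of the next and receives it. Let $g_i$ be the largest gain $\nu_{i,j}-\nu_{i,m_i}$ that $p_i$ obtains in any trading cycle. Let $\tau_i$ be the matching obtained from $m$ by executing such a cycle, chosen by a fixed rule. If $p_i$ is on no trading cycle, put $g_i=0$ and $\tau_i=m$. These objects can be computed by graph search.

In each of the matchings $\alpha_x$ and $\tau_x$, every player holds its own arm or one that it envies. The only exception is $p_x$ in $\alpha_x$.

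**Definition 3.1.** The matrix $\nu$ is *sound* if $\mu_{i,j}>\mu_{i,m_i}$ implies $\nu_{i,j}>\nu_{i,m_i}$ for all $i,j$. A chain is *genuine* if $\mu_{i_l,j_{l-1}}>\mu_{i_l,j_l}$ for all $1\le l\le k$.

**Lemma 3.2.**

1. *No player occurs twice in a vacancy chain. Hence $\chi_i$ and $\alpha_i$ are well defined.*
2. *If $\nu$ is sound, then $m$ is stable under $\mu$, and $m_i\ne m_i^*$ implies $0<\nu_{i,m_i^*}-\nu_{i,m_i}\le g_i$.*
3. *If $\nu$ is sound and $\chi_i$ is genuine, then $\chi_i=\chi_i^*$. In particular, $m_i=m_i^*$.*

The proof is in Appendix C. By part 3, one matching tests all the envy that $p_i$ has to verify. By part 2, what $p_i$ may be losing per round is at most what it gains from one trade.

### 3.2 Algorithm with Unknown Inflation

Algorithm 1 explores at *levels* $n=1,2,4,\dots$. When the estimates pass two tests, the players enter a *stage*, in which they follow a common schedule of matchings. The parameter $\varepsilon\in(0,1/2]$ limits the share of trades and audits. Lines 2, 4 and 5 are detailed in Appendix B.

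**Algorithm 1** Audited ETGS (for player $p_i$)

1. Input: $N,K,T,D,\varepsilon$. Set $H=\lceil 2N/\varepsilon\rceil$, and $s(\chi)=0$ for every chain $\chi$.
2. Learn the players' indices and the arms' rankings.
3. **For** $n=1,2,4,\dots$, run lines 4–9.
4. Sample every arm $n$ times. Set $\nu_{i,j}=\frac1n\lfloor\text{sum of these }n\text{ observations of }a_j\rfloor$.
5. Broadcast row $i$ of $\nu$ and receive the other rows.
6. Let $\gamma$ be the gap of $\nu$ and $w=\sqrt{2\log T/n}+(D+1)/n$. **If** $\gamma<8w$, go to the next level.
7. Compute $m=m^*(\nu)$ and $\chi_x,\alpha_x,g_x,\tau_x$ for all $x\in[N]$.
8. **If** some chain $\chi\notin\{\chi_1,\dots,\chi_N\}$ has $s(\chi)>3n$, go to the next level.
9. Run a stage, in periods $q=1,2,\dots$ of $H$ rounds each:
   - Play $m$ for $H-2N$ *opening rounds*.
   - For $x=1,\dots,N$, play two rounds. In the first, play $\tau_x$. In the second, play $\alpha_x$ if $g_x>0$ and $\lceil3/g_x\rceil$ divides $q$, and play $m$ otherwise.

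**Alarms.** A player $p_i$ raises an alarm once some arm $a_j$ has given it at least $n$ observations in the current stage and their average is below $\nu_{i,j}-\gamma/2$. It then abstains for the rest of the stage. The stage ends with the first round whose matching differs from the schedule, which all players see. The earlier rounds of the stage are called *regular*. Each regular round that plays $\alpha_x$ increases $s(\chi_x)$ by one.

**Memory of past audits.** Each player has its own corruption budget. The adversary could therefore make the players refute one false chain after another, using a different player each time. Line 8 prevents this: a chain may be abandoned only after every pair has been sampled about as often as that chain was audited.

**Theorem 3.3.** *Let $n_0=1152\log T/\Delta^2+24(C+D+1)/\Delta$. In every market and against every adversary, Algorithm 1 satisfies, for every player,*

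$$Reg_i(T)\le 19Kn_0+\frac{117HC}{\Delta}=O\!\left(\frac{K\log T}{\Delta^2}+\frac{K(C+D)}{\Delta}+\frac{NC}{\varepsilon\Delta}\right),$$

$$U(T)\le\varepsilon T+15Kn_0 .$$

*If $C=0$ and $m^*$ is Pareto efficient, then $U(T)\le15Kn_0$.*

**Remark 3.4.** Under pure inflation, $\varepsilon=1/2$ gives regret $O(K\log T/\Delta^2+KC/\Delta)$, and $\varepsilon=1/T$ gives the same bound for instability. Each goal can thus be met separately. Section 4 shows that they cannot always be met together.

*Proof sketch.* If $\nu$ is unsound, some player overrates its own arm, and playing $m$ soon triggers an alarm. Suppose $\nu$ is sound. If $m_i=m_i^*$, the trades of $p_i$ cover the cost of its audits. Otherwise its chain contains a false preference. The player then loses $O(g_i)$ per round and audits once every $O(H/g_i)$ rounds, so it loses $O(H)$ per audit. Line 8 limits the total number of such audits to $O(C/\Delta)$. The full proof is in Appendix D. □

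**Table 1:** Regret guarantees under corruption.

| Result | Adversary acts | Known to players | Regret |
|---|---|---|---|
| Anonymous (2026), Thm. 3.1 | before the match | total level $C$ | $O\big(\frac{K\log T}{\Delta^2}+\frac{KC}{\Delta}\big)$ |
| Anonymous (2026), Thm. 3.4 | before the match | nothing | $O\big(K(\log T+C)(\frac{\log^{1.5}T}{\Delta^2}+\frac{\log^2T}{\Delta})\big)$ |
| Theorem 3.3, $\varepsilon=1/2$ | after the match | downward part $D$ | $O\big(\frac{K\log T}{\Delta^2}+\frac{K(C+D)}{\Delta}\big)$ |

The second row allows unknown downward corruption, which our theorem does not. When the adversary acts after the match, no such guarantee is possible even for one player (Wang et al., 2024).

## 4 Lower Bound

Both results of this section hold for randomized and centralized algorithms, and use only pure inflation. They are proved in Appendices E and F.

**Theorem 4.1.** *Let $\Delta\le1/(8N)$ and let $C\ge0$ be an integer. For every algorithm, even one that knows $C$ and $\Delta$, there are a Bernoulli market with gap $\Delta$, an adversary with budget $C$, and a player $p_i$ such that*

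$$Reg_i(T)=\Omega\!\left(\min\Big\{\frac{N\log T}{\Delta^2},\,\Delta\sqrt T\Big\}+\min\Big\{\frac{NC}{\Delta},\,\Delta T\Big\}\right).$$

For $K=O(N)$ and long horizons, the regret bound in Remark 3.4 is therefore optimal up to a constant.

Next, let $\nu$ be any Bernoulli market with means in $(0,1)$ such that $m=m^*(\nu)$ is not Pareto efficient. Then $m$ has a trading cycle (Appendix C). Let $\tau$ be the matching it produces, and let $p_i$ be a player on it, with gain $g>0$. Define $\mu$ by lowering every entry $\nu_{x,j}>\nu_{x,\tau_x}$ to a positive value below $\nu_{x,\tau_x}$, keeping the entries of each row distinct. Put $\delta=\sum_x\max_j(\nu_{x,j}-\mu_{x,j})$.

**Theorem 4.2.** *Suppose an algorithm that is not told $C$ has instability $U$ in the uncorrupted market $\nu$. Then in the market $\mu$, an adversary with budget $4\delta U$ forces $Reg_i(T)\ge g(T-4U)/2$. Consequently, if the algorithm guarantees $Reg_i(T)\le R+\kappa C$ in $\mu$ for all $C$, then*

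$$U\ge\frac{gT/2-R}{2g+4\delta\kappa}.\tag{2}$$

Call an algorithm *robust* if, under pure inflation of unknown size, every player has regret at most $o(T)+O(C)$ in every market. The implied constants may depend on the market. Theorems 3.3 and 4.2 give the following dichotomy.

**Corollary 4.3.** *Consider an uncorrupted Bernoulli market with means in $(0,1)$. If its player-optimal stable matching is Pareto efficient, then Algorithm 1 with $D=0$ and $\varepsilon=1/2$, which is robust, has instability $O(\log T)$ there. Otherwise every robust algorithm has instability $\Omega(T)$ there.*

**Remark 4.4.** Take $\mu$ from (1), and obtain $\nu$ by raising entry $(3,1)$ to $1/2+\Delta$. Then $g=1/4$ and $\delta=2\Delta$. If $R\le T/16$ and $U\le2\varepsilon T$ with $\varepsilon\le1/32$, then (2) gives $\kappa\ge1/(512\,\varepsilon\Delta)$. The factor $1/(\varepsilon\Delta)$ in Theorem 3.3 is therefore necessary.

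## 5 Conclusion and Limitations

A matching market can withstand unknown inflation at the regret rate previously obtained for known corruption. The price is permanent instability, and it must be paid exactly when the player-optimal stable matching is inefficient.

Our regret bounds differ by a factor $K/N$, and we do not know whether the factor $N$ in $NC/(\varepsilon\Delta)$ is needed for small $\varepsilon$. The algorithm assumes bounded rewards, public matchings, and players who follow the protocol. The results are theoretical, and we report no experiments.

## References

Anonymous. Bandit learning in matching markets robust to adversarial corruptions. Manuscript, 2026.

Y. Blum, A. E. Roth, and U. G. Rothblum. Vacancy chains and equilibration in senior-level labor markets. *Journal of Economic Theory*, 1997.

A. Erdil and H. Ergin. What's the matter with tie-breaking? Improving efficiency in school choice. *American Economic Review*, 2008.

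Z. Feng, D. C. Parkes, and H. Xu. The intrinsic robustness of stochastic bandits to strategic manipulation. In *ICML*, 2020.

D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.

A. Gupta, T. Koren, and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. In *COLT*, 2019.

K.-S. Jun, L. Li, Y. Ma, and X. Zhu. Adversarial attacks on stochastic bandits. In *NeurIPS*, 2018.

O. Kesten. School choice with consent. *Quarterly Journal of Economics*, 2010.

F. Kojima and M. Manea. Axioms for deferred acceptance. *Econometrica*, 2010.

F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. In *SODA*, 2023.

F. Kong, Z. Wang, and S. Li. Improved analysis for bandit learning in matching markets. In *NeurIPS*, 2024.

A. Kunisetty and A. Ghosh. Matching markets meet cumulative prospect theory: Towards optimal and adversarially robust learning. arXiv:2606.19883, 2026.

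T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

F. Liu and N. Shroff. Data poisoning attacks on stochastic bandits. In *ICML*, 2019.

L. T. Liu, H. Mania, and M. I. Jordan. Competing bandits in matching markets. In *AISTATS*, 2020.

T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. In *STOC*, 2018.

A. E. Roth. The economics of matching: Stability and incentives. *Mathematics of Operations Research*, 1982.

A. Sankararaman, S. Basu, and K. A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. In *AISTATS*, 2021.

X. Wang, J. Zuo, X. Liu, J. C. S. Lui, and M. Hajiesmaili. Stochastic bandits robust to adversarial attacks. arXiv:2408.08859, 2024.

Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. In *ICML*, 2016.

# Appendix

Appendix A discusses related work, and Appendix B completes the description of the algorithm. Appendices C–F prove Lemma 3.2 and Theorems 3.3, 4.1 and 4.2, in that order.

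## A Related Work

Our indexing and round-robin exploration come from ETGS (Kong & Li, 2023). Without corruption, Kong et al. (2024) improve its dependence on $K$. The instance in Theorem 4.1 and its logarithmic term follow Sankararaman et al. (2021). The closest work is Anonymous (2026), whose lower bound has a corruption term of order $C$. Kunisetty & Ghosh (2026) extend its two algorithms to prospect-theoretic preferences.

For one player, Lykouris et al. (2018) and Gupta et al. (2019) treat corruption chosen before the action. Widening confidence intervals by a known budget, as we do with $D$, is due to the former. Attacks chosen after the action are studied by Jun et al. (2018), Liu & Shroff (2019) and Wang et al. (2024). Theorem 4.2 uses their principle that rarely played actions are cheap to attack. Feng et al. (2020) prove that standard single-player algorithms tolerate arms that raise their own rewards.

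The combinatorial ingredients are classical. The inefficiency in our three-player example goes back to Roth (1982), and Kesten (2010) traces it to players who cause rejections without gaining from them. Vacancy chains appear in Blum et al. (1997). Part 1 of Lemma 3.2 is the stable improvement cycle argument of Erdil & Ergin (2008), and part 2 rests on the weak Maskin monotonicity of Kojima & Manea (2010). Spending a surplus over a baseline on exploration is the idea of conservative bandits (Wu et al., 2016). Our contribution is to show that a market supplies this surplus wherever inflation can do lasting harm, and that the resulting instability is unavoidable.

## B Details of Algorithmic Procedures

**Indices and rankings ($NK$ rounds).** For each arm in turn, all players propose to it for $N$ rounds, and each abstains once it has been accepted. The order of acceptance reveals the arm's ranking to everyone. The order at $a_1$ supplies the indices, and we label players accordingly.

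**Exploration ($Kn$ rounds).** In the $u$-th round, $p_i$ proposes to arm $1+((i+u)\bmod K)$. There are no collisions.

**Broadcast ($Kn$ rounds).** There is a block of $n$ rounds for each $j\in[K]$. In it, $p_i$ proposes to $a_i$ exactly $n\nu_{i,j}$ times and otherwise abstains. Everyone reads $\nu$ from the public matchings, which the adversary cannot alter.

## C Proof of Lemma 3.2

We begin with an observation. Let $m'$ be a matching in which every *mover*, meaning a player with $m'_x\ne m_x$, receives an arm that it envies. That arm is held in $m$ by another player, who must also be a mover. This defines an injective map from the movers to themselves, hence a permutation. So $m'$ arises from $m$ by disjoint trading cycles. In particular, $m$ is Pareto efficient under $\nu$ if and only if it has no trading cycle.

*Part 1.* A repetition gives a cycle of players, each the heir of the previous player's arm. Give each of these arms to its heir. Nobody is worse off, and the players on the cycle are better off.

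A player who prefers $a_j$ to its new arm envied $a_j$ in $m$. The new holder of $a_j$ is either its old partner or its heir, and $a_j$ prefers that holder to this player. So the new matching is stable under $\nu$, contradicting the optimality of $m$.

*Part 2.* By soundness, a pair that blocks $m$ under $\mu$ also blocks it under $\nu$. Hence $m$ is stable under $\mu$, and $\mu_{x,m_x^*}\ge\mu_{x,m_x}$ for all $x$. By soundness again, every player with $m_x^*\ne m_x$ envies $m_x^*$. By the observation, $m^*$ arises from $m$ by trading cycles. The inequality now follows from the definition of $g_i$.

*Part 3.* We show by backward induction on $l$ that $m^*_{i_l}=j_l$. If this fails, the trading cycles of part 2 give $j_l$ to some player $x$ who envies it. For $l=k$ this is impossible.

For $l<k$, player $i_{l+1}$ keeps $j_{l+1}$ by induction, so $x\ne i_{l+1}$. Arm $j_l$ prefers its heir $i_{l+1}$ to $x$. Since the chain is genuine, $i_{l+1}$ prefers $j_l$ to $j_{l+1}$ under $\mu$. This pair blocks $m^*$, a contradiction.

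Finally, a player who envies an arm under $(\mu,m^*)$ truly prefers it to its arm in $m$, so it also envies it under $(\nu,m)$. Thus $j_k$ is unenvied under $(\mu,m^*)$. For $l<k$, player $i_{l+1}$ still envies $j_l$ under $(\mu,m^*)$, so it is still the heir. Hence $\chi_i=\chi_i^*$. □

## D Proof of Theorem 3.3

Put $B=C/\Delta$. Within a stage, $n,\nu,\gamma,w,m$ denote that stage's values, so $w\le\gamma/8$. A stage is called sound if its matrix $\nu$ is sound. Note that $H\ge4N$.

The uncorrupted rewards from successive matches of a pair are i.i.d. Let $\mathcal E$ be the event that, for every pair $(i,j)$ and every $s$, any $s$ consecutive ones have average within $\sqrt{2\log T/s}$ of $\mu_{i,j}$. By Hoeffding's inequality and a union bound over at most $NKT^2$ blocks,

$$\mathbb P(\mathcal E^c)\le 2NK/T^2 .$$

So $\mathcal E^c$ contributes at most $2N$ to the expectation of any quantity bounded by $T$. **All lemmas below are stated on $\mathcal E$.**

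If $s\ge n$ consecutive observations of $(i,j)$ contain total inflation $c$, their average $\bar X$ satisfies

$$\mu_{i,j}-w+1/n\le\bar X\le\mu_{i,j}+w+c/s.\tag{3}$$

Allowing for the rounding in line 4,

$$\mu_{i,j}-w\le\nu_{i,j}\le\mu_{i,j}+w+C/n.\tag{4}$$

Call $(i,j)$ *overrated* in a stage if $\nu_{i,j}-\mu_{i,j}\ge\Delta+\gamma-w$.

**Lemma D.1.** *Suppose $(i,j)$ is matched in $s$ regular rounds of a stage, with total inflation $c$ in those rounds.*

1. *These $s$ observations sum to at least $s(\nu_{i,j}-\gamma/2)-n$.*
2. *If $(i,j)$ is overrated, then $n<B$ and $s\le n+c/\Delta$.*

*Proof.* For an overrated pair, (4) gives $C/n\ge\Delta+\gamma-2w>\Delta$, so $n<B$. The other claims are trivial if $s\le n$.

If $s>n$, the player had raised no alarm before its $s$-th match. Its first $s-1$ observations therefore average at least $\nu_{i,j}-\gamma/2$, which proves part 1. For an overrated pair, (3) then gives $c/(s-1)\ge\Delta+\gamma/2-2w\ge\Delta$. Hence $s\le1+c/\Delta$. □

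**Lemma D.2.**

1. *In an unsound stage, some pair $(i,m_i)$ is overrated.*
2. *In a sound stage, if $p_i$ envies $a_j$ although $\mu_{i,j}<\mu_{i,m_i}$, then $(i,j)$ is overrated.*

*Proof.* Suppose $j$ is among the top $N$ arms of $p_i$ under $\nu$, and some $j'$ has $\nu_{i,j'}\le\nu_{i,j}$ and $\mu_{i,j'}\ge\mu_{i,j}+\Delta$. Then by (4),

$$\nu_{i,j}\ge\nu_{i,j'}+\gamma\ge\mu_{i,j'}-w+\gamma\ge\mu_{i,j}+\Delta+\gamma-w,$$

so $(i,j)$ is overrated. It suffices to find such a $j'$ in each case.

For part 1, unsoundness gives $i$ and $j'$ with $\mu_{i,j'}>\mu_{i,m_i}$ and $\nu_{i,j'}\le\nu_{i,m_i}$. Take $j=m_i$. If $m_i$ is among the true top $N+1$ arms of $p_i$, this $j'$ works. Otherwise each of the true top $N$ arms exceeds $m_i$ in value by at least $\Delta$. At most $N-1$ arms lie above $m_i$ under $\nu$, so one of these $N$ arms works.

For part 2, $m$ is stable under $\mu$, so $m_i$ is among the true top $N$ arms of $p_i$. Hence $\mu_{i,m_i}\ge\mu_{i,j}+\Delta$, and $j'=m_i$ works. □

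**Lemma D.3.** *Unsound stages contain at most $4NB$ regular rounds in total. Moreover, let $n$ be a power of two, and let $\chi\ne\chi_i^*$ be a chain starting at $p_i$. Then stages of level below $n$ contribute at most $\frac32(n+B)$ to $s(\chi)$.*

*Proof.* By Lemmas D.1 and D.2, an unsound stage has level $n'<B$ and at most $n'+c/\Delta$ regular opening rounds. Here $c$ is the inflation spent on its overrated pair during the stage. These amounts $c$ sum to at most $NC$, and the levels below $B$ sum to at most $2B$. Opening rounds make up at least half of every initial segment of a stage. So unsound stages contain at most $2(2B+NB)\le4NB$ regular rounds.

Likewise, unsound stages of level below $n$ contain at most $n+NB$ regular opening rounds. Each audit $\alpha_i$ is preceded in its own period by at least $2N$ of them. These stages therefore contribute at most $(n+NB)/(2N)\le(n+B)/2$ to $s(\chi)$.

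If $\chi$ occurs in a sound stage, it is not genuine, by Lemma 3.2. Fix a link with $\mu_{i_l,j_{l-1}}<\mu_{i_l,j_l}$. By Lemma D.2, the pair $(i_l,j_{l-1})$ is overrated in every sound stage that uses $\chi$, and every audit of $\chi$ matches this pair. The pair receives inflation at most $C$ overall. By Lemma D.1, sound stages of level below $n$ contribute at most $n+B$. □

**Lemma D.4.** *The levels that the algorithm visits sum to at most $4n_0$.*

*Proof.* Suppose the algorithm reaches the first level $n\ge n_0$, so that $n<2n_0$. Then $w\le\Delta/12$ and $C/n\le\Delta/12$. By (4), each player has the same top $N$ arms, in the same order, under $\nu$ and $\mu$. Also,

$$\gamma\ge\Delta-2w-C/n\ge3\Delta/4\ge8w .$$

So line 6 is passed, $m=m^*$, and $\chi_x=\chi_x^*$ for all $x$. By Lemma D.3, every other chain has $s(\chi)\le\frac32(n+B)\le3n$, so line 8 is passed too.

By (3) and (4), every average tested in this stage is at least $\nu_{i,j}-2w-C/n\ge\nu_{i,j}-\gamma/2$. No alarm is raised, so this level is the last. □

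Call a stage *false for $p_i$* if $\chi_i\ne\chi_i^*$ in it.

**Lemma D.5.** *At most $2B$ stages are false for $p_i$, and they contain at most $11B$ regular rounds that play $\alpha_i$.*

*Proof.* By Lemmas 3.2 and D.2, a false stage has an overrated pair, so its level is below $B$. The levels of the false stages thus sum to at most $2B$, which also bounds their number.

Consider the distinct chains of $p_i$ used in false stages. The chain used in the last false stage has final count at most $\frac32(2B+B)$, by Lemma D.3 with $n$ equal to twice that stage's level.

For any other such chain $\chi$, take the first false stage after the last use of $\chi$, and let $n'$ be its level. That stage passed line 8, so the final count of $\chi$ is at most $3n'$. Different chains give different stages. The total is at most $4.5B+6B\le11B$. □

*Proof of Theorem 3.3.* Since $(N-1)\Delta\le1$, line 2 takes $NK\le Kn_0$ rounds. Level $n$ has at most $2Kn+1\le3Kn$ rounds that are not regular. Also $4NB\le Kn_0$. By Lemmas D.3 and D.4, on $\mathcal E$,

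$$\text{all but }14Kn_0\text{ rounds are regular rounds of sound stages.}\tag{5}$$

**Instability.** In a sound stage, $m$ is stable under $\mu$. In every initial segment of the stage, the share of rounds not scheduled as $m$ is at most $2N/H\le\varepsilon$. With (5), this gives $U(T)\le\varepsilon T+14Kn_0+2N\le\varepsilon T+15Kn_0$.

If $C=0$, no pair is overrated on $\mathcal E$. By Lemmas D.2 and 3.2, every stage is then sound, has $m=m^*$, and has the true envy relation. If $m^*$ is Pareto efficient, there is no trading cycle and only $m^*$ is scheduled. The term $\varepsilon T$ disappears.

**Regret.** Write $\mu_i^*=\mu_{i,m_i^*}$ and

$$Z=\sum_t\big(\mu_i^*-X_i(t)\big)\,\mathbb I\{\bar A_i(t)\ne m_i^*\}.$$

Rounds with $\bar A_i(t)=m_i^*$ have zero expected regret, so $Reg_i(T)\le\mathbb EZ+C$.

Work on $\mathcal E$. Consider the regular rounds of a sound stage of level $n$, and let $b$ of them play $\alpha_i$. Each of these $b$ rounds adds at most $1$ to $Z$. In the others, $p_i$ holds one of the at most $N$ arms $j$ with $\nu_{i,j}\ge\nu_{i,m_i}$. Let $s_j$ be the number of regular rounds in which it holds $j$. By Lemma D.1, an arm $j\ne m_i^*$ adds at most

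$$s_j\big(\mu_i^*-\nu_{i,j}+\gamma/2\big)+n.\tag{6}$$

*Case 1: $m_i=m_i^*$.* Here $\mu_i^*\le\nu_{i,m_i}+w$. An envied arm has $\nu_{i,j}-\nu_{i,m_i}\ge\gamma$, and $w+\gamma/2\le5\gamma/8$. So (6) is at most

$$n-\tfrac38\,s_j\,(\nu_{i,j}-\nu_{i,m_i}).$$

If $b>0$, the trade $\tau_i$ was played at least $3b/g_i$ times. The negative term for its arm is then at least $9b/8$ in size, which covers the audits. The stage adds at most $Nn$ to $Z$.

*Case 2: $m_i\ne m_i^*$.* The stage is false for $p_i$. By Lemma 3.2 and (4), $g_i\ge\gamma$ and $\mu_i^*\le\nu_{i,m_i}+g_i+w$. So (6) is at most $2g_is_j+n$. The stage has at most $(b+1)\lceil3/g_i\rceil H$ regular rounds, and $g_i\lceil3/g_i\rceil\le4$. It therefore adds at most

$$8H(b+1)+b+Nn\le9H(b+1)+Nn .$$

By Lemma D.5, the numbers $b+1$ sum to at most $13B$ over the stages of Case 2. Together with (5) and Lemma D.4, this gives $Z\le14Kn_0+4Nn_0+117HB$ on $\mathcal E$. Since $Z\le T$ always and $2N+C\le Kn_0$, we obtain $Reg_i(T)\le19Kn_0+117HB$. □

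## E Proof of Theorem 4.1

Let every arm rank $p_1\succ\dots\succ p_N$. Put $\mu_{i,i}=1/2$ for all $i$, and $\mu_{i,N}=1/2-\Delta$ for $i<N$. Choose the other entries of each row distinct in $(0,1/4]$, with the largest $N$ of them (or all, if there are fewer) at least $\Delta$ apart. For $i<N$, obtain $\mu^{(i)}$ by raising entry $(i,N)$ to $1/2+\Delta$. All these markets have gap $\Delta$.

Let $R$ be the supremum of the regret over these markets, all players, and all adversaries with budget $C$. Let $T_i$ count the rounds in which $p_i$ holds $a_N$. The stable partner of $a_N$ is $p_N$ in $\mu$ and $p_i$ in $\mu^{(i)}$, and in each case $a_N$ is that player's first choice. So under any such adversary,

$$R\ge\tfrac14\sum_{i<N}\mathbb E_\mu T_i,\qquad R\ge\Delta\,\mathbb E_{\mu^{(i)}}(T-T_i).\tag{7}$$

**The logarithmic term.** Use no corruption, and suppose $R\le\Delta\sqrt T/6$. By (7) and Markov's inequality,

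$$\mathbb P_\mu(T_i\ge T/2)+\mathbb P_{\mu^{(i)}}(T_i<T/2)\le\frac{8R}T+\frac{2R}{\Delta T}\le\frac1{2\sqrt T}.$$

By the Bretagnolle–Huber inequality and the divergence decomposition (Lattimore & Szepesvári, 2020, Theorem 14.2 and Lemma 15.1), the left side is at least $\frac12\exp(-d\,\mathbb E_\mu T_i)$, where

$$d=\mathrm{kl}\big(\tfrac12-\Delta,\tfrac12+\Delta\big)=2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le10\Delta^2 .$$

Hence $\mathbb E_\mu T_i\ge\log T/(20\Delta^2)$, and (7) gives $R\ge(N-1)\log T/(80\Delta^2)$.

**The inflation term.** Suppose $C\ge1$ and $R\le\Delta T/8$. Put $s=\min\{\lfloor C/(8\Delta)\rfloor,\lfloor T/2\rfloor\}$.

In $\mu$, the adversary attacks the first $s$ matches of every pair $(x,N)$ with $x<N$. It turns each reward $0$ into $1$ with probability $2\Delta/(\frac12+\Delta)$, making at most $C$ changes per player. In $\mu^{(i)}$, it does the same for all $x\ne i$.

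Without the cap for $p_i$, the first $s$ observations of $(i,N)$ in $\mu$ would be independent Bernoulli variables with mean $\frac12+\Delta$. The expected number of changes would be at most $2\Delta s\le C/4$, so the cap matters with probability at most $1/4$. Outside that event, the two runs can be coupled to agree until the $s$-th match of $(i,N)$. By (7),

$$\mathbb P_\mu(T_i<s)\le\mathbb P_{\mu^{(i)}}(T_i<s)+\frac14\le\frac{2R}{\Delta T}+\frac14\le\frac12 .$$

Applying (7) again gives $R\ge(N-1)s/8$.

Thus $R$ is at least a constant multiple of each minimum in the theorem, and hence of their sum. □

## F Proof of Theorem 4.2

Under $\mu$, the matching $\tau$ gives every player its first choice. So $m^*(\mu)=\tau$, and no matching gives $p_i$ negative expected regret.

Consider first an adversary with no budget limit. Whenever a pair $(x,j)$ is matched and draws $0$, it reports $1$ with probability $(\nu_{x,j}-\mu_{x,j})/(1-\mu_{x,j})$. The players' observations then have the same law as in the uncorrupted market $\nu$. Let $V$ be the number of rounds whose matching is unstable under $\nu$, so that $\mathbb EV=U$. Let $F$ be the total number of changed rewards.

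A lowered entry has $\nu_{x,j}>\nu_{x,\tau_x}\ge\nu_{x,m_x}$. Since $m$ is player-optimal, no matching that is stable under $\nu$ contains such a pair. Rewards are therefore changed only in the rounds counted by $V$. Given the matching, such a round has at most $\delta$ changes in expectation, so $\mathbb EF\le\delta U$. By Markov's inequality, the event

$$G=\{V\le4U,\ F\le4\delta U\}$$

has probability at least $1/2$.

The actual adversary uses the same coins, but omits any change that would take the total above $4\delta U$. On $G$ the two runs coincide, so at least $T-4U$ rounds are stable under $\nu$. In each of them, $p_i$ holds an arm $j$ with

$$\mu_{i,j}\le\nu_{i,j}\le\nu_{i,m_i}=\mu_{i,\tau_i}-g .$$

Since $Reg_i(T)=\mathbb E\sum_t(\mu_{i,\tau_i}-\mu_{i,\bar A_i(t)})$, with value $0$ for being unmatched, and every term is nonnegative, we get $Reg_i(T)\ge g(T-4U)/2$. Comparing this with $R+4\kappa\delta U$ gives (2). □
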